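\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem}
\newtheorem*{scm}{Algorithm}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{The Errors That the Sequential Constraint Method Tolerates under Arbitrary Timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

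\begin{abstract}
The sequential constraint method solves strongly monotone variational inequalities over the common fixed points of firmly nonexpansive operators, and it tolerates absolutely summable errors. We determine which sequences of error vectors, weighted by the relaxation parameters, preserve its strong convergence for all problems, regardless of the steps at which they occur. The exact condition is convergence of the error series on the line, finite quadratic variation of its partial sums in the plane, and absolute summability in every Hilbert space of dimension at least three. We also find the exact condition for each prescribed feasible set with nonempty relative interior.

\medskip
\textbf{Key words:} Error tolerance; Firmly nonexpansive operator; Hybrid steepest descent method; Quadratic variation; Variational inequality.
\end{abstract}

\section{Introduction}

Convex constraints in a Hilbert space $\Hi$ are often available only through operators $T_1,\ldots,T_m$, such as projections or resolvents, whose fixed points satisfy them \cite{BC17,C12}. The feasible set is then
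\[
C=\bigcap_{i=1}^m\fix T_i .
\]
A strongly monotone Lipschitz operator $F$ selects one feasible point, namely the solution $x^*\in C$ of
\begin{equation}\label{vip}
\ip{F(x^*)}{x-x^*}\ge0\qquad\forall x\in C.
\end{equation}
Yamada's hybrid steepest descent method \cite{Y01} computes $x^*$ without projecting onto $C$. Prangprakhon, Nimana and Petrot \cite{PNP20} introduced a relaxed version, the \emph{sequential constraint method} (SCM), in which a vector $e_i^n$ is added to the $n$th evaluation of $T_i$. This vector may be a numerical error or a deliberate correction. They obtained strong convergence under the hypothesis $\sum_n\|e_i^n\|<\infty$.

Absolute summability is the customary hypothesis for inexact fixed point and proximal methods \cite{R76,X02,C04}. It also underlies bounded perturbation resilience, from \cite{CDH10} to the recent work \cite{BC26}. For anchored methods one may instead take errors that are small compared with the current step size \cite{BM10}. Both conditions ignore cancellation between errors. A nonsummable sequence of error \emph{bounds} can do damage when all the errors point the same way, but this observation says nothing about a given sequence of \emph{vectors}, such as the terms of an alternating series.

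Cancellation is exploited in stochastic approximation, through the condition of Kushner and Clark \cite{KC78}. Wang, Chong and Kulkarni \cite{WCK96} showed that it is necessary and sufficient for a class of unconstrained recursions. These are the closest results we know. They do not cover SCM, where the nonlinear operators $T_i$ act at full strength while the step sizes vanish.

In this paper we find the weakest hypothesis on the errors of SCM which, like the one in \cite{PNP20}, does not depend on when the errors occur. It depends on the dimension. For a constant relaxation parameter, the answer is as follows.
\begin{center}
\begin{tabular}{c|l}
$\dim\Hi$ & necessary and sufficient condition on the series of errors\\\hline
$1$ & it converges\\
$2$ & its partial sums have finite quadratic variation\\
$\ge3$ & it converges absolutely
\end{tabular}
\end{center}
For variable relaxation parameters, each error is weighted by the parameter of its iteration. Thus, among hypotheses that ignore timing, the one in \cite{PNP20} can be weakened in dimensions one and two, while from dimension three on not a single further sequence can be admitted.

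The table follows from an exact condition for each feasible set with nonempty relative interior, and hence for every feasible set in $\R^d$. For instance, in any Hilbert space, mere convergence of the error series suffices when $C$ has an interior point.

Sect.~2 contains the tools, and Sect.~3 fixes the class of problems. Sect.~4 recalls the algorithm and states the main theorem. Sufficiency is proved in Subsects.~4.1 and 4.2, and necessity in Subsects.~4.3 and 4.4.

\section{Preliminaries}

All Hilbert spaces are real. We write $[a]_+=\max\{a,0\}$, $P_C$ for the metric projection onto $C$, and $J_A=(\Id+A)^{-1}$ for the resolvent of $A$. An operator $F$ is $\eta$-\emph{strongly monotone} if $\ip{Fx-Fy}{x-y}\ge\eta\|x-y\|^2$ for all $x,y$. An operator $T:\Hi\to\Hi$ is \emph{firmly nonexpansive} (FNE) if $\|Tx-Ty\|^2\le\ip{Tx-Ty}{x-y}$ for all $x,y$.

\begin{proposition}[\cite{Y01}]\label{yamada}
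Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, let $0<\mu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-2\mu\eta+\mu^2\kappa^2}\in(0,1]$. Then $\Id-\mu\beta F$ is $(1-\tau\beta)$-Lipschitz for every $\beta\in(0,1]$.
\end{proposition}

\begin{proposition}[\cite{X02}]\label{xu}
Let $a_n,\gamma_n\ge0$ and $\alpha_n\in(0,1]$, with $\sum\alpha_n=\infty$ and $\sum\gamma_n<\infty$. If $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)+\gamma_n$, then $a_n\to0$.
\end{proposition}

The next statements are proved in \cite{BC17}.

\begin{fact}\label{fne}
\begin{itemize}
\item[(i)] $T$ is FNE if and only if $\Id-T$ is FNE, and if and only if $T$ is the resolvent of a maximally monotone operator. Convex combinations and pointwise limits of FNE operators are FNE.
\item[(ii)] If $T$ is FNE and $c\in\fix T$, then $\ip{x-Tx}{Tx-c}\ge0$. Hence $\|Tx-c\|^2\le\|x-c\|^2-\|x-Tx\|^2$.
\item[(iii)] If $T$ is nonexpansive, $x^n\rightharpoonup x$ and $x^n-Tx^n\to0$, then $x\in\fix T$.
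\item[(iv)] If $A$ is maximally monotone, $\gamma>0$ and $a\in Ax$, then $\|x-J_{\gamma A}x\|\le\gamma\|a\|$. The sum of $A$ and a maximally monotone operator with full domain is maximally monotone.
\end{itemize}
\end{fact}

We also use two classical results.

\begin{fact}\label{kk}
\begin{itemize}
\item[(i)] (Khintchine) For $a\in\R^d$, the mean of $|\sum_j\epsilon_ja_j|$ over $\epsilon\in\{-1,1\}^d$ is at least $\|a\|/2$.
\item[(ii)] (Kronecker) If $\alpha_1,\ldots,\alpha_n\in\R$ are linearly independent over $\mathbb Q$, then for every $\theta_0$ the points $(e^{i\theta\alpha_1},\ldots,e^{i\theta\alpha_n})$, $\theta\ge\theta_0$, are dense in the $n$-torus.
\end{itemize}
\end{fact}

For a sequence $q=(q_k)$ of vectors, the \emph{quadratic variation} of its partial sums is
\[
V(q)=\sup\sum_j\Big\|\sum_{k\in I_j}q_k\Big\|^2 ,
\]
where the supremum is over all finite families of disjoint finite intervals $I_j$ of indices. The functional $\sqrt V$ satisfies the triangle inequality, so its finiteness is not affected by changing finitely many terms. Suppose that $V(q)<\infty$, and let $\omega_n=V((q_k)_{k\ge n})$. Then
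\begin{equation}\label{super}
\Big\|\sum_{k=n}^{j-1}q_k\Big\|^2+\omega_j\le\omega_n\qquad(j\ge n).
\end{equation}
Moreover $\omega_n\to0$, since otherwise infinitely many successive families would each contribute a fixed amount to $V(q)$. In particular, $\sum q_k$ converges and $\sum\|q_k\|^2<\infty$.

\section{Problem Statement}

Fix an integer $m\ge1$ and constants $\kappa\ge\eta>0$.

\begin{problem}[VIP]
Given FNE operators $T_1,\ldots,T_m$ on $\Hi$ with $C=\bigcap_i\fix T_i\neq\emptyset$, and an $\eta$-strongly monotone, $\kappa$-Lipschitz operator $F:\Hi\to\Hi$, find the unique $x^*\in C$ satisfying \eqref{vip}.
\end{problem}

Every nonempty closed convex set is the feasible set of such a problem. For such a set $C$, put
\[
L=\overline{\operatorname{span}}\,(C-C),\qquad N=L^\perp,
\]
and let $P$ and $Q$ be the orthogonal projections onto $L$ and $N$. We call $Pv$ and $Qv$ the \emph{tangential} and \emph{normal} parts of $v$. With $B_L$ the closed unit ball of $L$, the \emph{relative interior} of $C$ is
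\[
\ri C=\{z:\ z+\rho B_L\subset C\text{ for some }\rho>0\}.
\]
It is dense in $C$ whenever it is nonempty, and it is always nonempty when $L$ has finite dimension.

\section{Algorithm and its Error Analysis}

We fix arbitrary parameters satisfying the assumptions of \cite{PNP20}:
\[
0<\mu<\frac{2\eta}{\kappa^2},\quad \beta_n\in(0,1],\quad \beta_n\to0,\quad \sum_n\beta_n=\infty,\quad \lambda_n\in[\varepsilon,1-\varepsilon],
\]
where $\varepsilon>0$. We write $b_n=\mu\beta_n$.

\begin{scm}[SCM \cite{PNP20}]
Choose $x^1\in\Hi$. For $n\ge1$, compute
\begin{align*}
\varphi_0^n&=x^n-b_nF(x^n),\\
\varphi_i^n&=T_i\varphi_{i-1}^n+e_i^n\qquad(i=1,\ldots,m),\\
x^{n+1}&=(1-\lambda_n)\varphi_0^n+\lambda_n\varphi_m^n .
\end{align*}
\end{scm}

The main theorem of \cite{PNP20} states that $x^n\to x^*$ if $\sum_n\|e_i^n\|<\infty$ for each $i$. The next definition separates the errors from their timing.

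\begin{definition}
A \emph{schedule} is a lexicographically strictly increasing sequence of pairs $(n_k,i_k)$ with $n_k\ge1$ and $1\le i_k\le m$. Together with a sequence $v=(v_k)$ in $\Hi$, it determines the errors by
\[
\lambda_{n_k}e_{i_k}^{n_k}=v_k,\qquad e_i^n=0\ \text{ for all other pairs }(n,i).
\]
We call $v$ \emph{harmless for $C$} if $x^n\to x^*$ strongly for every Problem (VIP) with feasible set $C$, every starting point and every schedule. We call $v$ \emph{harmless} if it is harmless for every nonempty closed convex $C\subset\Hi$.
\end{definition}

\begin{remark}
Every array of errors arises in this way, from the schedule that lists all pairs. The factor $\lambda_n$ is the weight with which the errors enter $x^{n+1}$, and it is immaterial when $\lambda_n$ is constant. In this language, \cite{PNP20} says that absolutely summable sequences are harmless.
\end{remark}

Our main result is the following.

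\begin{theorem}\label{main}
Let $C\subset\Hi$ be closed and convex, with $\ri C\ne\emptyset$. A sequence $v$ is harmless for $C$ if and only if $\sum_kPv_k$ converges in norm and
\begin{itemize}
\item[(i)] $Qv_k\to0$, in the case where $C$ is affine and $\dim N<\infty$;
\item[(ii)] $V(Qv)<\infty$, in the case where $C$ is not affine and $\dim N\le1$;
\item[(iii)] $\sum_k\|Qv_k\|<\infty$, in all other cases.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
A sequence $v$ is harmless if and only if
\[
\begin{cases}
\sum_kv_k\text{ converges},&\text{when }\dim\Hi=1,\\
V(v)<\infty,&\text{when }\dim\Hi=2,\\
\sum_k\|v_k\|<\infty,&\text{when }3\le\dim\Hi\le\infty.
\end{cases}
\]
\end{corollary}

\begin{remark}
Let $w\ne0$. The sequence $(-1)^kw/\sqrt k$ is harmless on the line but not in the plane. The sequence $(-1)^kw/k$ is harmless in the plane but not in $\R^3$, although its partial sums have finite $p$-variation for every $p>1$. If $(u_k)$ is orthonormal, then $(u_k/k)$ is not harmless, although its series converges unconditionally. All three sequences are harmless for every $C$ with an interior point.
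\end{remark}

\subsection{Preliminary Convergence Results}

Fix a problem and a schedule, and suppose that $v_k\to0$ and that $\sum Pv_k$ converges. Put
\begin{gather*}
d_i^n=\varphi_{i-1}^n-T_i\varphi_{i-1}^n,\qquad E_i^n=\sum_{j<i}e_j^n,\qquad u^n=\varphi_0^n-\lambda_n\sum_{i}d_i^n,\\
w^n=\lambda_n\sum_ie_i^n,\qquad p^n=\sum_{l\ge n}Pw^l .
\end{gather*}
The vectors $w^n$ are sums of $v$ over consecutive, possibly empty, intervals of length at most $m$. Hence $p^n\to0$ and $V(Qw)\le V(Qv)$. Also $E_i^n\to0$ and $x^{n+1}=u^n+w^n$.

For the rest of this subsection, assume in addition that
\begin{equation}\label{standing}
\text{either }Qv_k=0\text{ for all }k,\quad\text{or }\dim N=1\text{ and }V(Qv)<\infty .
\end{equation}
Fix $z\in\ri C$ and $\rho>0$ with $z+3\rho B_L\subset C$. Choose $n_0$ such that $\|p^n\|\le\rho$, $\|E_i^n\|\le\rho$ and $b_n\kappa^2\le\eta$ for $n\ge n_0$. The moving centre $z^n=z-p^n$ absorbs the tangential errors:
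\begin{equation}\label{centre}
x^{n+1}-z^{n+1}=u^n-z^n+Qw^n.
\end{equation}
Finally, let
\[
\Delta_n=\lambda_n\sum_i\Big(\tfrac12\|d_i^n\|^2+2\rho\|Pd_i^n\|\Big),\qquad \gamma_n=2\sum_i\|QE_i^n\|^2 .
\]
By \eqref{standing}, $\sum\gamma_n<\infty$. The first lemma uses an interior ball to gain a term of first order, a device known from Moreau \cite{M78} and Tanaka \cite{T79}.

\begin{lemma}\label{sweep}
For $n\ge n_0$ we have $\|u^n-z^n\|^2\le\|\varphi_0^n-z^n\|^2-\Delta_n+\gamma_n$.
\end{lemma}

\begin{proof}
We drop the index $n$ from $d_i$, $E_i$ and $\varphi_i$. The point
\[
c_i=z^n+PE_i+\rho\,Pd_i/\|Pd_i\|
\]
belongs to $C$, where the last term is omitted if $Pd_i=0$. Since $T_i\varphi_{i-1}=\varphi_0-\sum_{j\le i}d_j+E_i$, Fact \ref{fne}(ii) with $c=c_i$ gives
\[
\ip{d_i}{\varphi_0-z^n}\ge\sum_{j\le i}\ip{d_i}{d_j}-\ip{d_i}{QE_i}+\rho\|Pd_i\|.
\]
Sum over $i$, put $D=\sum_id_i$, and use $\ip{d_i}{QE_i}\le\frac14\|d_i\|^2+\|QE_i\|^2$. This yields
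\[
\ip{D}{\varphi_0-z^n}\ge\tfrac12\|D\|^2+\sum_i\Big(\tfrac14\|d_i\|^2+\rho\|Pd_i\|-\|QE_i\|^2\Big).
\]
Now expand $\|\varphi_0-z^n-\lambda_nD\|^2$ and use $\lambda_n\le1$.
\end{proof}

The normal errors are absorbed by adding a correction to the squared distance.

\begin{lemma}\label{corrector}
Let $q$ be a real sequence with $V(q)<\infty$, and let $\omega_n=V((q_l)_{l\ge n})$. Let $\theta>0$ and $c_\theta=1+2/\theta$. There are functions $G_n:\R\to[0,\infty)$ such that, for all $s,s'\in\R$,
\begin{itemize}
\item[(a)] $G_n(0)=c_\theta\omega_n$, and $G_n$ is $2\sqrt{\omega_n}$-Lipschitz;
\item[(b)] $(s+q_n)^2+G_{n+1}(s+q_n)\le s^2+G_n(s)$;
\item[(c)] $G_n(s')-G_n(s)\le\theta\,[\,s'^2-s^2+(s'-s)^2\,]_+$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\ge n$ put $\sigma_{nj}=\sum_{l=n}^{j-1}q_l$, and define
\[
\ell_{nj}(s)=2s\sigma_{nj}+\sigma_{nj}^2+c_\theta\omega_j,\qquad G_n=\sup_{j\ge n}\ell_{nj}.
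\]
The function $\ell_{nn}$ is the constant $c_\theta\omega_n$, so $G_n\ge0$ and (a) follows from \eqref{super}. Next,
\[
s^2+G_n(s)=\sup_{j\ge n}\big((s+\sigma_{nj})^2+c_\theta\omega_j\big),
\]
and the left side of (b) is the same supremum over $j\ge n+1$.

For (c), fix $j\ge n$. If $\ell_{nj}(s')\le c_\theta\omega_n$, then $\ell_{nj}(s')\le G_n(s)$. Otherwise \eqref{super} gives $2s'\sigma_{nj}>(c_\theta-1)\sigma_{nj}^2=2\sigma_{nj}^2/\theta$. Since these are real numbers, it follows that $\sigma_{nj}=\alpha s'$ with $0<\alpha<\theta$. Therefore
\[
\ell_{nj}(s')-G_n(s)\le\ell_{nj}(s')-\ell_{nj}(s)=\alpha\big(s'^2-s^2+(s'-s)^2\big).
\]
Taking the supremum over $j$ proves (c).
\end{proof}

\begin{lemma}\label{lyapunov}
The sequence $(x^n)$ is bounded. Moreover, there are numbers $a_n\ge0$ and $g_n$ such that
\[
a_n-\|x^n-z\|^2\to0,\qquad g_n-2\ip{F(x^n)}{x^n-z}\to0,
\]
and
\begin{equation}\label{descent}
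a_{n+1}\le a_n-\tfrac12\Delta_n-b_ng_n\qquad(n\ge n_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $M>0$, to be chosen below, and let $\theta=1/(2M/\rho+4m)$. In the first case of \eqref{standing}, put $G_n=0$ and $\omega_n=0$. In the second case, identify $N$ with $\R$ and apply Lemma \ref{corrector} to $q_n=Qw^n$. Define $r_n=\|x^n-z^n\|$ and
\begin{align*}
a_n&=r_n^2+G_n(Q(x^n-z))+2\sum_{l\ge n}\gamma_l,\\
g_n&=2\ip{F(x^n)}{x^n-z^n}-b_n\|F(x^n)\|^2-2\sqrt{\omega_n}\,\|F(x^n)\|.
\end{align*}
By Lemma \ref{corrector}(a),
\begin{equation}\label{sandwich}
r_n^2\le a_n\le r_n^2+2r_n\sqrt{\omega_n}+c_\theta\omega_n+2\sum_{l\ge n}\gamma_l .
\end{equation}

We first prove \eqref{descent} for each $n\ge n_0$ with $\|\varphi_0^n-z^n\|\le M$. Let $s=Q(\varphi_0^n-z)$ and $s'=Q(u^n-z)$. Lemma \ref{sweep} gives
\[
\|s'\|^2-\|s\|^2\le\|P(\varphi_0^n-z^n)\|^2-\|P(u^n-z^n)\|^2+\gamma_n\le\frac M\rho\Delta_n+\gamma_n .
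\]
Also $\|s'-s\|^2\le2m\Delta_n$. Hence $G_n(s')-G_n(s)\le\frac12\Delta_n+\gamma_n$, by Lemma \ref{corrector}(c). Combining this with \eqref{centre}, Lemma \ref{corrector}(b) and Lemma \ref{sweep}, we get
\begin{align*}
r_{n+1}^2+G_{n+1}(Q(x^{n+1}-z))&\le\|u^n-z^n\|^2+G_n(s')\\
&\le\|\varphi_0^n-z^n\|^2+G_n(s)-\tfrac12\Delta_n+2\gamma_n .
\end{align*}
Substituting $\varphi_0^n=x^n-b_nF(x^n)$ and using the Lipschitz bound for $G_n$ gives \eqref{descent}.

We now choose $M$. The errors and the points $z^n\in C$ are bounded. So Proposition \ref{yamada} and nonexpansiveness give a constant $c_0$ with
\[
\|\varphi_0^n-z^n\|\le r_n+c_0,\qquad r_{n+1}\le r_n+c_0\qquad(n\ge n_0).
\]
Since $b_n\kappa^2\le\eta$, we have $g_n\ge\eta r_n^2-O(1+r_n)$. Thus there is $\bar r$ such that $g_n\ge0$ whenever $n\ge n_0$ and $r_n\ge\bar r$. Put $\hat r=\max\{r_{n_0},\bar r+c_0\}$. The constants $c_0$, $\bar r$ and $\hat r$ do not depend on $M$. Hence
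\[
\hat a:=\hat r^2+2\hat r\sqrt{\omega_{n_0}}+c_\theta\omega_{n_0}+2\sum_l\gamma_l
\]
is $O(M)$ as $M\to\infty$, and we can fix $M$ with $\sqrt{\hat a}+c_0\le M$.

We claim that $a_n\le\hat a$ for all $n\ge n_0$. This holds for $n=n_0$ by \eqref{sandwich}. If $a_n\le\hat a$, then $\|\varphi_0^n-z^n\|\le M$, so \eqref{descent} holds at $n$. When $r_n\ge\bar r$, it gives $a_{n+1}\le a_n$. When $r_n<\bar r$, we have $r_{n+1}\le\hat r$, and \eqref{sandwich} gives $a_{n+1}\le\hat a$. This proves the claim.

Consequently $(x^n)$ is bounded and \eqref{descent} holds for all $n\ge n_0$. The two limits follow from \eqref{sandwich} and the definition of $g_n$.
\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
\textbf{Cases (ii) and (iii).} In case (iii), let $(\tilde x^n)$ be generated with the errors $Pe_i^n$ in place of $e_i^n$. By Proposition \ref{yamada},
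\[
\|x^{n+1}-\tilde x^{n+1}\|\le(1-\tau\beta_n)\|x^n-\tilde x^n\|+\sum_i\|Qe_i^n\|,
\]
so $x^n-\tilde x^n\to0$ by Proposition \ref{xu}. In both cases we may therefore assume \eqref{standing}.

Fix $z\in\ri C$ and $\delta>0$, and apply Lemma \ref{lyapunov}. In the spirit of Maing\'e \cite{M08}, consider the indices at which descent may fail:
\[
\mathcal N=\{n\ge n_0:\ \tfrac12\Delta_n+b_ng_n<2\delta b_n\}.
\]
For the other $n\ge n_0$ we have $a_{n+1}\le a_n-2\delta b_n$. Since $\sum b_n=\infty$, the set $\mathcal N$ is infinite. If $l$ is its last element before $n$, then $a_n\le a_{l+1}\le a_l+O(b_l)$. Hence
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\|x^n-z\|\le\limsup_{n\in\mathcal N}\|x^n-z\|.
\end{equation}

Along $\mathcal N$ we have $\Delta_n\to0$. Thus $d_i^n\to0$ and $\varphi_i^n-x^n\to0$, and so $x^n-T_ix^n\to0$ for each $i$. By Fact \ref{fne}(iii), all weak cluster points of $(x^n)_{n\in\mathcal N}$ lie in $C$. It follows from \eqref{vip} that $\liminf_{n\in\mathcal N}\ip{F(x^*)}{x^n-x^*}\ge0$.

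Let $\Lambda=\sup_n\|F(x^n)\|$, which depends on neither $z$ nor $\delta$. Then
\[
\ip{F(x^n)}{x^n-z}\ge\eta\|x^n-x^*\|^2+\ip{F(x^*)}{x^n-x^*}-\Lambda\|z-x^*\|,
\]
and the upper limit of the left side along $\mathcal N$ is at most $\delta$. Together with \eqref{limsup}, this gives
\[
\limsup_{n\to\infty}\|x^n-x^*\|\le2\|z-x^*\|+\sqrt{(\delta+\Lambda\|z-x^*\|)/\eta}.
\]
Let $\delta\to0$, and let $z\to x^*$ within $\ri C$.

\medskip
\textbf{Case (i).} Translate so that $x^*=0$. Then $C=L$ and $PF(0)=0$. Fact \ref{fne}(ii), applied to all $c\in L$, shows that $\Id-T_i$ has range in $N$. Being FNE, this operator then takes equal values at points whose difference lies in $L$. So $T_iN\subset N$ and $T_ix=Px+T_iQx$. With $U_n=(1-\lambda_n)\Id+\lambda_nT_m\cdots T_1$, we obtain
\begin{equation}\label{split}
Px^{n+1}+p^{n+1}=P\varphi_0^n+p^n,\qquad\|Qx^{n+1}-U_nQ\varphi_0^n\|\le\sum_i\|Qe_i^n\|\to0 .
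\end{equation}

Fix $\delta>0$. By Fact \ref{fne}(ii), $\|T_m\cdots T_1s\|<\|s\|$ for $s\in N\setminus\{0\}$. Since $\dim N<\infty$ and $\lambda_n\ge\varepsilon$, there is $c\in(0,\delta)$ such that $\|U_ns\|\le\|s\|-2c$ for all $n$ and all $s\in N$ with $\|s\|=\delta$. Comparing $s$ with $\delta s/\|s\|$ extends this bound to $\|s\|\ge\delta$. Hence, for large $n$,
\begin{equation}\label{normal}
\|Qx^{n+1}\|\le\max\{\|Q\varphi_0^n\|-c,\,2\delta\}.
\end{equation}
Let $Z_n=\{s-p^n:\ s\in N,\ \|s\|\le2\delta\}$. By \eqref{split}, \eqref{normal} and Proposition \ref{yamada},
\[
\dist(x^{n+1},Z_{n+1})\le\dist(\varphi_0^n,Z_n)\le(1-\tau\beta_n)\dist(x^n,Z_n)+O(\beta_n).
\]
So $(x^n)$ is bounded and $\varphi_0^n-x^n\to0$. Now \eqref{normal} gives $\limsup\|Qx^n\|\le2\delta$. As $\delta$ was arbitrary, $Qx^n\to0$.

Finally, $y^n=Px^n+p^n$ satisfies $y^n-x^n\to0$ and $y^{n+1}=y^n-b_nPF(x^n)$. Since $PF(0)=0$, Proposition \ref{yamada} gives $\|y^{n+1}\|\le(1-\tau\beta_n)\|y^n\|+o(\beta_n)$. By Proposition \ref{xu}, $y^n\to0$, and so $x^n\to0$.
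\end{proof}

\subsection{Preliminary Divergence Results}

The counterexamples combine two mechanisms. The gradient of the convex function $\|s\|^2/(2h)$ converts a normal displacement $s$ into a drift of order $\|s\|^2$ along the feasible set. (Gassiat \cite{G21} uses a related conversion of oscillation into drift for reflected rough equations.) When $\dim N\ge2$, a rotation also aligns successive errors, so that they cannot cancel.

Translate so that $0\in\ri C$. Let $\mathcal R$ be the set of FNE operators that vanish on $C$, with the complete metric
\[
\mathbf d(R,R')=\sup_x\frac{\|Rx-R'x\|}{1+\|x\|}.
\]
For $R\in\mathcal R$, take
\[
T_1=\Id-R,\qquad T_2=\cdots=T_m=\Id,\qquad F=\eta\Id .
\]
If $\zer R=C$, this is a Problem (VIP) with feasible set $C$ and solution $0$. We use only schedules with $i_k=1$. Then SCM becomes
\begin{equation}\label{simple}
x^{n+1}=(\Id-\lambda_nR)\big((1-\eta b_n)x^n\big)+w^n,
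\end{equation}
where $(w^n)$ is obtained from $v$ by inserting zeros.

By a diagonal argument, there are an infinite set $\mathcal S\subset\mathbb N$ and numbers $\bar\lambda_l\in[\varepsilon,1]$ such that $\lambda_{n+l}\to\bar\lambda_l$ as $n\to\infty$ in $\mathcal S$, for every $l\ge0$. A \emph{test orbit} of $R$ with the block $v_a,\ldots,v_b$ is a finite sequence
\[
y^0=0,\qquad y^{l+1}=y^l-\bar\lambda_lRy^l+\bar w^l,
\]
where $(\bar w^l)$ is obtained from the block by inserting zeros. For $r>0$ and $K\ge1$, let $\mathcal U_K(r)$ be the set of $R\in\mathcal R$ that have a test orbit with $a\ge K$ whose last point has norm greater than $r$. This set is open.

\begin{lemma}\label{schedule}
If $R\in\bigcap_K\mathcal U_K(r)$, then for every $x^1$ there is a schedule for which \eqref{simple} satisfies $\limsup\|x^n\|\ge r$.
\end{lemma}

\begin{proof}
Suppose that $v_1,\ldots,v_{K-1}$ have been placed. Take a test orbit as in the definition of $\mathcal U_K(r)$. Place $v_K,\ldots,v_{a-1}$ in the next iterations, and then pause the errors. During the pause $\|x^{n+1}\|\le|1-\eta b_n|\,\|x^n\|$, so the iterates tend to $0$.

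End the pause at a time $n\in\mathcal S$ by setting $w^{n+l}=\bar w^l$. As $n\to\infty$ in $\mathcal S$, the resulting points $x^{n+l}$ tend to $y^l$. A large $n$ therefore produces an iterate of norm greater than $r$. Now repeat the construction.
\end{proof}

The next lemma divides the normal errors into small batches whose squared sums add up to a large number.

\begin{lemma}\label{batches}
Let $q_k\to0$ in a Hilbert space $N$. Suppose that $V(q)=\infty$, or that $\dim N\ge2$ and $\sum\|q_k\|=\infty$. Let $\delta,M>0$ and $K\ge1$. Then there are a skew-adjoint operator $S$ of finite rank on $N$, adjacent finite intervals $I_1<\cdots<I_g$ of indices at least $K$, and strictly increasing positive numbers $\theta_k$, such that
\begin{align}
\Big\|\sum_{k\in I}e^{\theta_kS}q_k\Big\|&\le\delta\quad\text{for every initial segment $I$ of any $I_j$},\label{small}\\
\sum_{j=1}^g\Big\|\sum_{k\in I_j}e^{\theta_kS}q_k\Big\|^2&\ge M.\label{large}
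\end{align}
If $V(q)=\infty$, one can take $S=0$.
\end{lemma}

\begin{proof}
We may decrease $\delta$ and increase $K$.

Suppose first that $\sum q_k$ diverges. We may assume that arbitrarily late intervals have sums of norm greater than $\delta$, and that $\|q_k\|\le\delta/2$ for $k\ge K$. Starting at $K$, end each interval as soon as its sum has norm greater than $\delta/2$. This always happens, since otherwise all later interval sums would have norm at most $\delta$. Enough of these intervals satisfy \eqref{small} and \eqref{large} with $S=0$.

Now suppose that $\sum q_k$ converges. We may assume that all interval sums from $K$ on have norm at most $\delta/4$. If $V(q)=\infty$, take $S=0$, choose disjoint intervals beyond $K$ that satisfy \eqref{large}, and add the gaps between them as further intervals.

It remains to treat a convergent series with $\dim N\ge2$ and $\sum\|q_k\|=\infty$. Equip $\mathbb C^n$ with the real inner product $\frac1n\operatorname{Re}\sum_jf(j)\overline{f'(j)}$, and let $\|f\|_1=\frac1n\sum_j|f(j)|$. We claim that there are $K'$ and a subspace $E\subset N$, isometrically identified with some $\mathbb C^n$, such that $f_k=P_Eq_k$ satisfies
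\[
\|f_k\|_1\ge\tfrac12\|f_k\|\qquad(K\le k\le K'),
\]
and such that $\sum_{k=K}^{K'}\|f_k\|$ is as large as we wish.

If $\dim N<\infty$, take $n=1$ and a coordinate plane $E$ with $\sum\|P_Eq_k\|=\infty$. If $\dim N=\infty$, choose $K'$ large and identify the span of $q_K,\ldots,q_{K'}$ with $\R^d$. The map $a\mapsto(\sum_j\epsilon_ja_j)_{\epsilon\in\{-1,1\}^d}$ embeds this span isometrically in $\mathbb C^{2^d}$. Extend it to an isometry from a subspace $E\subset N$ onto $\mathbb C^{2^d}$. Then $f_k=q_k$, and Fact \ref{kk}(i) proves the claim.

Let $S$ vanish on $E^\perp$ and multiply the $j$th coordinate of $E$ by $i\alpha_j$, where the $\alpha_j$ are linearly independent over $\mathbb Q$. Let $\mathbf 1$ be the unit vector $(1,\ldots,1)$. By Fact \ref{kk}(ii), we can choose strictly increasing $\theta_k>0$ with
\[
\ip{e^{\theta_kS}f_k}{\mathbf 1}\ge\tfrac12\|f_k\|_1\ge\tfrac14\|f_k\|.
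\]
Cut $[K,K']$ into adjacent intervals with $\delta/4\le\sum_{k\in I_j}\|f_k\|\le\delta/2$, discarding a final remainder. In \eqref{small}, the component in $E$ has norm at most $\delta/2$, and the component in $E^\perp$ has norm at most $\delta/4$. Each complete batch sum has norm at least $\delta/16$. The number of batches can be made arbitrarily large, which gives \eqref{large}.
\end{proof}

We now show that a small change of the operator turns these batches into a drift of fixed size.

\begin{lemma}\label{pump}
Let $0<r\le1$, $h_0\ge3r$ and $0<\delta\le r/4$. Let $\xi$ be a unit vector, let $\Pi$ be an orthogonal projection with $\Pi\xi=0$, and put $h(x)=h_0+\ip{\xi}{x}$. Suppose that a block $(v_k)_{k\in I_1\cup\cdots\cup I_g}$ has the following properties.
\begin{itemize}
\item[(a)] The vectors $q_k=\Pi v_k$ satisfy \eqref{small} and \eqref{large} with $M=72rh_0$, strictly increasing $\theta_k>0$, and a bounded skew-adjoint operator $S=\Pi S\Pi$.
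\item[(b)] The sum of $(\Id-\Pi)v_k$ over each initial segment of the block has norm at most $\delta$.
\end{itemize}
Let $R$ be FNE and vanish on the segment $[0,3r]\xi$. Then there is an FNE operator $R'$ with $\mathbf d(R,R')\le5\delta$ such that:
\begin{itemize}
\item $R'$ has a test orbit, with an initial part of this block, whose last point has norm greater than $r$;
\item $R'$ vanishes on $\{x\in\zer R:\ \Pi x=0,\ h(x)\ge0\}$;
\item the range of $R'$ lies in the linear span of $\ran R$, $\ran\Pi$ and $\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: a monotone flow.} Let $\Phi(x)=\|\Pi x\|^2/(2h(x))$ if $h(x)>0$. Let $\Phi(x)=0$ if $h(x)=0$ and $\Pi x=0$, and let $\Phi(x)=+\infty$ otherwise. This is the perspective of $\frac12\|\cdot\|^2$ composed with an affine map, so it is proper, convex and lower semicontinuous. For $\Omega>0$, the operator
\[
A=\partial\Phi+\Omega S
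\]
is maximally monotone, and $0\in Ax$ whenever $\Pi x=0$ and $h(x)\ge0$. On $\{h>0\}$ it is single-valued and smooth. With $s=\Pi x$, the equation $\dot x=-Ax$ reads
\[
\dot s=-\frac sh-\Omega Ss,\qquad\dot h=\frac{\|s\|^2}{2h^2},
\]
and the remaining component of $x$ is constant. The quantity $h^2+\frac12\|s\|^2$ is conserved. Hence $h$ is nondecreasing and bounded, and $\|s\|$ decreases to $0$.

\medskip
\textbf{Step 2: adding the errors.} Follow this flow from $0$, and add the vectors of the block, in order, as jumps at distinct times. Let $\ell(t)$ be the total increase of $h$ caused by the flow up to time $t$. This function is continuous and nondecreasing. By (b),
\begin{equation}\label{position}
\|x(t)-\ell(t)\xi-s(t)\|\le\delta .
\end{equation}
In particular $h\ge h_0-\delta$. Also $\|s\|$ never exceeds the sum of $\|q_k\|$ over the block.

Let $0<\zeta\le\delta$. Start the $j$th batch at a time $t_j$ with $\|s(t_j)\|\le\zeta$, and add $v_k$, $k\in I_j$, at time $t_j+\theta_k/\Omega$. After each batch, rest until $\|s\|\le\zeta$ again.

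During the batch, $\tilde s(t)=e^{\Omega(t-t_j)S}s(t)$ jumps by $e^{\theta_kS}q_k$ and otherwise satisfies $d\tilde s/dt=-\tilde s/h$. This derivative is bounded independently of $\Omega$, while the batch lasts $O(1/\Omega)$. Choose $\Omega$ so large that the flow changes $\tilde s$ by at most $\zeta$ during each batch. By \eqref{small}, $\|s\|\le\delta+2\zeta\le3\delta$ at all times.

Let $\sigma_j$ be the norm of the $j$th batch sum in \eqref{large}. At the end of that batch, $\|s\|\ge\sigma_j-2\zeta$. By the conservation law, the increments of $h^2$ during the rests add up to at least
\[
\tfrac12\sum_{j=1}^g\big([\sigma_j-2\zeta]_+^2-\zeta^2\big).
\]
We take $\zeta$ so small that this is at least $M/4$. If $\ell$ stayed below $3r$, then $h\le3h_0$ throughout. The rests alone would then contribute at least $M/(24h_0)=3r$ to $\ell$, a contradiction.

Stop at the first time when $\ell=3r$, omitting any jump at that time. By \eqref{position}, the resulting trajectory stays within $4\delta$ of $[0,3r]\xi$, and its last point has norm at least $2r$.

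\medskip
\textbf{Step 3: making room in $R$.} Write $R=J_B$ with $B$ maximally monotone, and let $\tilde R$ be the resolvent of $B+5\delta\,\partial\|\cdot\|$. By Fact \ref{fne}, $\tilde R$ is FNE. Moreover,
\[
u=\tilde Rx\iff u=R(x-5\delta a)\ \text{ for some }a\in\partial\|\cdot\|(u).
\]
Every such $a$ has norm at most $1$, and $\partial\|\cdot\|(0)$ is the unit ball. Therefore $\|\tilde Rx-Rx\|\le5\delta$, $\ran\tilde R\subset\ran R$, and $\tilde R$ vanishes within distance $5\delta$ of $\zer R$.

For $\gamma>0$, define the FNE operator
\[
R_\gamma=(1-\delta)\tilde R+\delta(\Id-J_{\gamma A}).
\]
Since $\|R_\gamma x-Rx\|\le5\delta+2\delta\|x\|$, we have $\mathbf d(R,R_\gamma)\le5\delta$. The operator $R_\gamma$ has the required zeros. It also has the required range, because $\ran A\subset\ran\Pi+\R\xi$.

\medskip
\textbf{Step 4: discretization.} On the $\delta$-neighbourhood of the trajectory of Step 2, we have $\tilde R=0$ and $h\ge h_0/2$. The operator $A$ is bounded and Lipschitz on bounded subsets of $\{h\ge h_0/4\}$. So Fact \ref{fne}(iv) gives, uniformly on that neighbourhood as $\gamma\to0$,
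\[
R_\gamma x=\delta\gamma A(J_{\gamma A}x)=\delta\gamma Ax+O(\gamma^2).
\]
A test orbit of $R_\gamma$ is therefore an Euler scheme for $\dot x=-Ax$, with steps $\delta\gamma\bar\lambda_l$ and local errors $O(\gamma^2)$, as long as it stays in that neighbourhood.

Add each $v_k$ in the step that contains its jump time. For small $\gamma$ these steps are distinct. The number of jumps is fixed, and the number of steps is $O(1/\gamma)$ because $\bar\lambda_l\ge\varepsilon$. Gronwall's inequality, applied between consecutive jumps, shows that the orbit stays within $O(\gamma)$ of the trajectory and ends within $O(\gamma)$ of its last point. Take $R'=R_\gamma$ with $\gamma$ small.
\end{proof}

\subsection{Divergence Proof}

We obtain a single operator by a category argument, a standard method for nonexpansive mappings \cite{RZ14}.

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Suppose that $v$ violates the stated condition. By Lemma \ref{schedule}, it suffices to find $r>0$ and $R\in\bigcap_K\mathcal U_K(r)$ with $\zer R=C$.

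\medskip
\textbf{Case 1: $v_k\not\to0$, or $\sum Pv_k$ diverges.} Take $R=\Id-P_C$. If $v_k\not\to0$, blocks consisting of one vector suffice for small $r$. Otherwise choose $r$ such that $rB_L\subset C$ and arbitrarily late blocks satisfy $\|\sum Pv_k\|>r$. For $\|y\|\le r$ we have $Ry=Qy$. Thus the tangential part of a test orbit equals the partial sum of the $Pv_k$ until the orbit leaves the ball of radius $r$. With any of these blocks it must leave that ball, and we stop it there.

\medskip
From now on, $v_k\to0$ and $\sum Pv_k$ converges. The violated condition is then (ii) or (iii), so Lemma \ref{batches} applies to $q_k=Qv_k$.

\medskip
\textbf{Case 2: $C$ is not affine.} Since $C\ne L$, separation in $L$ gives a unit vector $\xi\in L$ and $h_0>0$ with $h_0+\ip{\xi}{x}\ge0$ on $C$. Fix $r\in(0,1]$ with $3rB_L\subset C$. Then $h_0\ge3r$.

Let $R\in\mathcal R$, $K\ge1$ and $0<\delta\le r/4$. Apply Lemma \ref{batches} with $M=72rh_0$, starting at an index beyond $K$ from which all interval sums of $Pv_k$ have norm at most $\delta$. Extend $S$ by zero on $L$. Lemma \ref{pump} with $\Pi=Q$ gives $R'\in\mathcal U_K(r)$ with $\mathbf d(R,R')\le5\delta$. Hence each $\mathcal U_K(r)$ is dense.

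For $j\ge1$, let $\mathcal V_j$ be the union, over $R\in\mathcal R$ and $\alpha\in(0,1)$, of the open balls of radius $\alpha/j$ centred at
\[
R^\alpha=(1-\alpha)R+\alpha(\Id-P_C).
\]
This set is open and dense. Monotonicity of $R$ gives $\ip{R^\alpha x}{x-P_Cx}\ge\alpha\dist(x,C)^2$, and so $\|R^\alpha x\|\ge\alpha\dist(x,C)$. Every zero $x$ of an operator in $\mathcal V_j$ therefore satisfies $\dist(x,C)\le(1+\|x\|)/j$. By Baire's theorem, some operator lies in all the sets $\mathcal U_K(r)$ and $\mathcal V_j$. Its zero set is $C$.

\medskip
\textbf{Case 3: $C=L$, $\dim N=\infty$ and $\sum\|Qv_k\|=\infty$.} Choose a closed separable subspace $N_0\subset N$ of infinite dimension that contains all the $Qv_k$. For operators of the form $0\oplus R\oplus\Id$ on $L\oplus N_0\oplus(N\ominus N_0)$, the recursion \eqref{simple} decouples. We may thus assume that $\Hi=N_0$, $C=\{0\}$ and $v_k=q_k$.

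Let $\mathcal R_f$ be the closure in $\mathcal R$ of the set of operators whose range lies in a finite-dimensional subspace. Let $R$ be one of these operators. Given $K$ and $\delta\le1/4$, apply Lemma \ref{batches} with $M=216$. Let $\Pi$ project onto a finite-dimensional subspace that contains $\ran R$, $\ran S$ and the chosen block. Take a unit vector $\xi$ with $\Pi\xi=0$. Since $\|Rx\|^2\le\ip{Rx}{x}$, the operator $R$ vanishes on $\R\xi$. Lemma \ref{pump}, with $r=1$ and $h_0=3$, shows that $\mathcal U_K(1)\cap\mathcal R_f$ is dense in $\mathcal R_f$.

Define $\mathcal V_j\subset\mathcal R_f$ as in Case 2, replacing $\Id-P_C$ by the projection $\Pi_j$ onto the first $j$ vectors of an orthonormal basis. Now $\ip{R^\alpha x}{x}\ge\alpha\|\Pi_jx\|^2$. Hence every zero $x$ of an operator in $\mathcal V_j$ satisfies $\|\Pi_jx\|^2\le\|x\|(1+\|x\|)/j$. Baire's theorem in $\mathcal R_f$ gives an operator in $\bigcap_K\mathcal U_K(1)$ whose only zero is $0$.
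\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In dimensions one and two, the stated condition implies the condition of Theorem \ref{main} for every $C$. In higher dimensions, sufficiency is the theorem of \cite{PNP20}. It also follows from Subsects.~4.1 and 4.2: summable errors can be removed as in case (iii), and without errors the argument works with $z=x^*$, $\rho=0$ and $G_n=0$.

For necessity on the line, take $C=\Hi$. If $\dim\Hi\ge2$, apply Theorem \ref{main} to two segments in orthogonal directions. Their normal projections satisfy $\|x\|^2\le\|Q_1x\|^2+\|Q_2x\|^2$. Case (ii) gives $V(v)<\infty$ in the plane, and case (iii) gives $\sum\|v_k\|<\infty$ in higher dimensions.
\end{proof}

\begin{remark}
We close with two comments on the scope of the theorem.
\begin{itemize}
\item[(i)] The two model cases in \cite{PNP20} are resolvents and proximal operators. By Fact \ref{fne}(i), Theorem \ref{main} settles the first. Cases (i) and (ii) also hold when all the $T_i$ are required to be proximal operators. Indeed, these operators are the nonexpansive gradients of convex functions \cite{M65}. They form a closed convex class that is invariant under $T\mapsto\Id-T$, and the construction stays in this class when $S=0$. Case (iii) uses rotations, and we do not determine its analogue for proximal operators.
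\item[(ii)] The necessity part uses the freedom of the schedule, and it cannot hold for a prescribed one. For example, nonsummable errors with $\|e_i^n\|=o(\beta_n)$ preserve convergence, by Propositions \ref{yamada} and \ref{xu}. By Corollary \ref{cor}, in dimension at least three any such weakening of summability must restrict when the errors occur.
\end{itemize}
\end{remark}

\section{Conclusion}

We have characterized the error sequences that the sequential constraint method tolerates under every schedule, both for all problems and for each feasible set with nonempty relative interior. Along such a set, a convergent error series is enough. Across a non-affine one, the exact requirement is finite quadratic variation in codimension one and absolute summability in higher codimension. Among hypotheses that ignore timing, the summability assumption of \cite{PNP20} is therefore best possible exactly when the dimension is at least three.

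\end{document}
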